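\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}

\title{The Approximability Threshold of Max-Min $k$-Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In max-min $k$-partitioning, the $n$ nodes of a weighted graph are split into $k$ coalitions, an attacker removes $m$ nodes, and the weight surviving inside the coalitions is to be maximized. For non-negative weights, we show that the approximability of this $\Sigma_2^P$-complete problem has a sharp threshold where $\nu=n/(m+1)$ crosses $k+1$. For every fixed $\delta>0$, a randomized polynomial-time algorithm finds an $O(\log^2 n)$-approximate partition whenever $(1-\delta)\nu\ge k+1$. The factor improves to a constant when $(1-\delta)\nu\ge k+2$. For $\nu\ge k+100$, a deterministic algorithm obtains a fraction $1-O(k/\nu)$ of the optimum. In contrast, for every $k\ge2$ and every interval of values of $\nu$ between $k$ and $k+1$, no finite factor is achievable, even for weights in $\{0,1\}$ and with an NP oracle, unless the polynomial hierarchy collapses.
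\end{abstract}

\section{Preliminaries}

We use the model of Ismaili \cite{Ism19}, restricted throughout to non-negative weights. An instance is a tuple $\langle N,w,k,m\rangle$.
\begin{itemize}
\item $N$ is a set of $n$ nodes, and $w:N^2\to\mathbb{Z}_{\ge0}$ is symmetric with $w(v,v)=0$. Weights are written in binary. A pair of positive weight is a \emph{link}.
\item $k\ge2$ is the number of coalitions.
\item $m\ge0$ is the attacker's budget. An \emph{attack} is a set of at most $m$ nodes.
\end{itemize}
For $S\subseteq N$, let $W(S)=\sum_{\{u,v\}\subseteq S}w(u,v)$. The value of a partition $\pi=\{S_1,\dots,S_k\}$ of $N$ is
$$W_{-m}(\pi)=\min_{|M|\le m}\ \sum_{i=1}^k W(S_i\setminus M),$$
provided that every coalition has at least $m+1$ nodes. Otherwise the attacker can empty a coalition, and the value is $-\infty$. We write
$$\nu=\frac{n}{m+1},$$
so a partition of finite value exists exactly when $\nu\ge k$.

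\begin{definition}
We compare the following two quantities.
\begin{enumerate}
\item $\OPT=\max_\pi W_{-m}(\pi)$ is the optimum of \textsc{Max-Min-$k$-Partition}. An algorithm achieves \emph{factor} $r$ if it returns a partition of value at least $\OPT/r$.
\item $R(S)=\min_{|M|\le m}W(S\setminus M)$ is the \emph{robust value} of a single set $S\subseteq N$. It is monotone in $S$.
\end{enumerate}
\end{definition}

For a function $f$ on pairs, $f(A,B)$ stands for $\sum_{a\in A}\sum_{b\in B}f(a,b)$, and inequalities between such functions are entrywise. The \emph{load} of node $v$ is $f(v,N)$. A \emph{fractional matching} is a symmetric function $f\ge0$ with zero diagonal and all loads at most $1$.

\section{Approximability of \textsc{Max-Min-$k$-Partition}}

This section and the next establish the following picture, where $\delta\in(0,1)$ is any fixed constant. In (a)--(c), both $k$ and $m$ are part of the input.
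\begin{enumerate}
\item[(a)] If $\nu\ge k+100$, a deterministic algorithm obtains $(1-O(k/\nu))\,\OPT$ (Theorem~\ref{th:det}).
\item[(b)] If $(1-\delta)\nu\ge k+2$, a randomized algorithm achieves a constant factor (Theorem~\ref{th:const}).
\item[(c)] If $(1-\delta)\nu\ge k+1$, a randomized algorithm achieves factor $O(\log^2n)$ (Theorem~\ref{th:main}).
\item[(d)] On every interval of $\nu$ within $(k,k+1)$, deciding whether $\OPT>0$ is $\Sigma_2^P$-complete (Theorem~\ref{th:hard}).
\end{enumerate}
Results (c) and (d) locate the threshold. We do not settle whether a constant factor is possible between $k+1$ and $k+2$, or what the best factor is when $\nu$ tends to $k+1$ from above.

The algorithms find good partitions without estimating their value. They have no choice. If a graph is padded with many isolated nodes, then $\nu$ is large, and $\OPT=0$ exactly when the graph has a vertex cover of size $m$ (compare \cite[Observation~1]{Ism19}). So the \emph{number} $\OPT$ is NP-hard to approximate within any factor, even in regime (a).

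Our approach is to keep most of the robust value of $N$ inside one small set.

\begin{observation}\label{ob:basic}
\emph{(i)} $\OPT\le R(N)$.
\emph{(ii)} If $\nu\ge k$ and $|S|\le n-(k-1)(m+1)$, then from $S$ one can compute a partition of value at least $R(S)$.
\emph{(iii)} If a fractional matching $f$ is supported on $S\times S$ and $\lambda f\le w$ for some $\lambda>0$, then $R(S)\ge\lambda\,(f(N,N)/2-m)$.
\end{observation}

\begin{proof}
Part (i) holds because weights are non-negative. For (ii), form $k-1$ coalitions of size $m+1$ outside $S$, and put all other nodes in the last coalition. For (iii), the links carry a total of $f(N,N)/2$, and each removed node destroys at most $1$ of it.
\end{proof}

To compare $R(S)$ with $R(N)$, we turn an attack on $S$ into an almost equally damaging attack on $N$. The new attack cannot use even one extra node, because one node may decide whether anything survives at all.

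The exchange relies on the decomposition below. It consists of a centre $C$, a set $H$ of \emph{hubs}, and a periphery $I$ whose links to $C\cup I$ are light. Every hub sends one unit of flow to the periphery, at a scale of weights given by its level. Only peripheral nodes of infinite level will ever be discarded.

\begin{lemma}[Layering]\label{le:layer}
Given rationals $\eta\in(0,1)$ and $F>0$, one can compute in polynomial time a partition $N=C\cup H\cup I$, a number $\lambda>0$, a fractional matching $y$, and levels $\ell:H\cup I\to\{0,1,\dots\}\cup\{\infty\}$ that are finite on $H$, with the following properties. Write $\lambda_i=2^i\lambda$ and $I_\infty=\{v\in I:\ell(v)=\infty\}$.
\begin{enumerate}
\item[\emph{(L1)}] $\lambda y\le w$, with equality on $I\times(C\cup I)$. Every $h\in H$ has $y(h,I)=1$. Every $v\in I$ has load at most $\eta$.
\item[\emph{(L2)}] Let $h\in H$ and $v\in I$. Then $\lambda_{\ell(h)}y(h,v)\le w(h,v)$. If $\ell(v)<\ell(h)$, then $y(h,v)=0$. If $\ell(v)>\ell(h)$, then $w(h,v)\le2\lambda_{\ell(h)}y(h,v)$.
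\item[\emph{(L3)}] $\eta|H|+y(I,N)\le\eta|N\setminus I_\infty|+y(I_\infty,N)\le F$.
\item[\emph{(L4)}] $y(N,N)\ge F$, or $w(I,C\cup I)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\ge0$, let $\varphi(t)$ be the largest total of a matrix $f$ on $N^2$ with $0\le f\le tw$, row sums at most $\eta$ and column sums at most $1$. By max-flow min-cut,
$$\varphi(t)=\min_{I,H\subseteq N}\ \eta|N\setminus I|+|H|+t\,w(I,N\setminus H).$$
If $\varphi(n)\ge F$, find $t>0$ with $\varphi(t)=F$ by linear programming. Otherwise take $t=n$. In that case every minimizing pair has $w(I,N\setminus H)=0$, since $\varphi(n)<n$ and weights are integers. Set $\lambda=1/t$.

Take a minimizing pair $(I,H)$. Replacing it by $(I\setminus H,H\setminus I)$ lowers $\eta|N\setminus I|+|H|$ by $(1-\eta)|I\cap H|$. By symmetry of $w$, it also lowers $w(I,N\setminus H)$ by $w(I\cap H,N\setminus(I\cup H))$. Hence $I\cap H=\emptyset$. Let $C=N\setminus(I\cup H)$. An optimal matrix $f$ is tight on this cut: rows outside $I$ have sum $\eta$, columns in $H$ have sum $1$, $f=tw$ on $I\times(C\cup I)$, and $f=0$ on $(N\setminus I)\times H$.

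We now define $y$, always symmetrically. Put $y=tw$ on $I\times(C\cup I)$, and $y=0$ on $H\times(C\cup H)$. For $u\in C$, let $b_u=t\,w(u,I)=f(I,u)\le1$. Within $C\times C$, row $u$ of $f$ has sum at least $\eta-b_u$, and column $u$ has sum at most $1-b_u$. Lower these entries until each row $u$ has sum $\max(0,\eta-b_u)$. On $C\times C$, let $y$ be the average of the resulting matrix and its transpose. Then loads in $C$ are at most $1$, and $y(C,N)\ge\eta|C|$.

It remains to define $y$ on $H\times I$. Start with $H'=H$, $I'=I$, and capacities $c_v=\eta-t\,w(v,C\cup I)$ for $v\in I$. A \emph{$t'$-routing} sends one unit from each $h\in H'$ to $I'$, with at most $t'w(h,v)$ on each link and at most $c_v$ into each $v$. Initially, $f$ provides a $t$-routing. By max-flow min-cut, a $t'$-routing exists if and only if
$$|B|\le\sum_{v\in A}c_v+t'\,w(B,I'\setminus A)\qquad\text{for all }B\subseteq H',\ A\subseteq I'.$$
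While $H'\ne\emptyset$, compute the least feasible $t'$, a $t'$-routing, and a tight pair $(B,A)$ with $w(B,I'\setminus A)>0$. Such a pair exists because $t'$ is least. In the routing, $B$ alone fills the capacities of $A$, and all links from $B$ to $I'\setminus A$ are full. Let $y$ on $B\times I$ be the flow sent by $B$. Give $B\cup A$ level $\lfloor\log_2(t/t')\rfloor$, subtract $y(B,v)$ from each $c_v$, and delete $B$ from $H'$ and $A$ from $I'$. The rest of the routing remains feasible, so $t'$ never increases. Nodes that are never deleted get level $\infty$.

There are at most $n$ rounds. Each multiplies the common denominator of the capacities by a sum of weights, so all numbers have polynomial size.

Property (L1) holds by construction. For (L2), a hub $h$ deleted at value $t'$ has $\lambda_{\ell(h)}\le1/t'<2\lambda_{\ell(h)}$. A node of smaller level was deleted before $h$. A node of larger level was in $I'\setminus A$ when $h$ was deleted, so its link to $h$ is full. Finally, the nodes of $I\setminus I_\infty$ have load exactly $\eta$, which gives
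$$\eta|N\setminus I_\infty|+y(I_\infty,N)=\eta|C|+\eta|H|+y(I,N)=\varphi(t).$$
The middle expression is at most $y(N,N)$. Together with the choice of $t$, this proves (L3) and (L4).
\end{proof}

\paragraph{Exchanging attacks.}
The following notation is used in the rest of the section. Fix a layering and a set $S\supseteq N\setminus I_\infty$. Let $M\subseteq S$ be an optimal attack on $S$, and put
$$\rho=W(S\setminus M)=R(S),\qquad A=M\cap I,\qquad B=H\setminus M.$$
A link \emph{survives} if both its ends are in $S\setminus M$. Call a pair $B'\subseteq B$, $A'\subseteq I$ \emph{admissible} if $|B'|-|A'|\ge|B|-|A|$. For such a pair, $(M\cap C)\cup(H\setminus B')\cup A'$ has at most $|M|$ nodes. Therefore
\begin{equation}\label{eq:exchange}
R(N)\le W\big((C\setminus M)\cup B'\cup(I\setminus A')\big).
\end{equation}
A link between $h\in H$ and $v\in I$ is \emph{downward} if $\ell(v)\le\ell(h)$. Let $w^{\downarrow}$ be $w$ restricted to downward links, and let $\lambda(B')=\sum_{h\in B'}\lambda_{\ell(h)}$. By (L2), the other links from $h$ to $I$ weigh at most $2\lambda_{\ell(h)}$ in total. So \eqref{eq:exchange} implies
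\begin{equation}\label{eq:exchange2}
R(N)\le\rho+w(I,C\cup I)+w^{\downarrow}(B',I\setminus A')+2\lambda(B').
\end{equation}
Subscripts restrict a set by level, as in $A_{\ge i}=\{v\in A:\ell(v)\ge i\}$. Let $j\ge-1$ be the least integer with $|B_{>j}|\le|A_{>j}|$. Then
\begin{equation}\label{eq:prefix}
(B_{\le j},A_{\le j})\text{ is admissible},\qquad\text{and}\qquad|A_{\ge i}|<|B_{\ge i}|\quad\text{for }0\le i\le j.
\end{equation}

\begin{theorem}\label{th:det}
If $\nu\ge k+100$, a deterministic polynomial-time algorithm finds a partition $\pi$ with
$$W_{-m}(\pi)\ \ge\ \Big(1-\frac{k-1}{\nu-100}\Big)^{100}R(N).$$
In particular, $W_{-m}(\pi)\ge(1-O(k/\nu))\,\OPT$.
\end{theorem}

\begin{proof}
We first show that, whenever $\nu>100$, one can find a set $X$ of $m+1$ nodes with
\begin{equation}\label{eq:peel}
R(N\setminus X)\ge(1-100/\nu)\,R(N).
\end{equation}
Apply Lemma~\ref{le:layer} with $\eta=10/\nu$ and $F=4(m+1)$. By (L3), $|H|\le y(I,N)\le F$ and $\eta|I_\infty|\ge\eta n-F=6(m+1)$. Maximize $\sum_v\xi_v$ over $\xi\in[0,1]^{I_\infty}$, subject to
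$$\sum_v\xi_v\,y(h,v)\le\eta\quad(h\in H),\qquad\qquad\sum_v\xi_v\,y(v,C\cup I)\le\eta F.$$
The constant vector $\eta$ is feasible, so the optimum is at least $6(m+1)$. An optimal vertex has at most $|H|+1\le5(m+1)$ fractional coordinates. Hence at least $m+1$ coordinates equal $1$. Let $X$ consist of $m+1$ of them.

Take $S=N\setminus X$, and apply \eqref{eq:exchange} to $(B_{\le j},A_{\le j})$. The nodes on its right-hand side that are not in $S\setminus M$ form the set $X'=A_{>j}\cup X$. Thus
$$R(N)\le\rho+w(X',C\cup I)+w(B_{\le j},X').$$
By (L1), the second term is at most $\lambda(\eta m+\eta F)\le5\eta\lambda(m+1)$. If it is not zero, (L4) and Observation~\ref{ob:basic}(iii) give $R(N)\ge\lambda(m+1)$. So the second term is at most $5\eta R(N)$.

For the third term, let $I^*=I\setminus(A\cup X)$. For $0\le i\le j$, \eqref{eq:prefix} and the constraints on $X$ give $y(B_{\ge i},A\cup X)\le2\eta|B_{\ge i}|$. Hence $y(B_{\ge i},I^*)\ge\frac45|B_{\ge i}|$. Put $d_0=\lambda_0$ and $d_i=\lambda_i-\lambda_{i-1}$ for $i\ge1$. All nodes of $X'$ have level above $j$, so (L2) gives
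$$w(B_{\le j},X')\le2\sum_{i=0}^jd_i\,y(B_{\ge i},A\cup X)\le5\eta\sum_{i=0}^jd_i\,y(B_{\ge i},I^*)\le5\eta\,w(B,I^*)\le5\eta\rho.$$
Since $\rho\le R(N)$, we get $R(N)\le\rho+10\eta R(N)$, which is \eqref{eq:peel}.

Now split off $k-1$ coalitions in turn, applying \eqref{eq:peel} to the remaining nodes each time. The last coalition retains at least the fraction
$$\prod_{i=0}^{k-2}\Big(1-\frac{100}{\nu-i}\Big)=\prod_{i=0}^{99}\Big(1-\frac{k-1}{\nu-i}\Big)\ge\Big(1-\frac{k-1}{\nu-100}\Big)^{100}$$
of $R(N)$.
\end{proof}

To reach $\nu\approx k+1$, the set $S$ must shrink to about $2m$ nodes. A graph of $m+1$ disjoint links shows that nothing smaller can work. So we must round $y$ while keeping each node with probability barely above its load. We use dependent rounding \cite{AS04,GKPS06}, analysed with a concave estimator in the manner of \cite{HO14}.

\begin{lemma}\label{le:pipage}
Let $f$ be a rational fractional matching with loads $x_v$. In expected polynomial time, one can sample a set $U\subseteq N$ and a permutation $\mu$ of $U$ such that $f(u,\mu(u))>0$ for all $u\in U$, $\Pr[v\in U]=x_v$ for all $v$, and
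$$\E\exp\Big(\sum_vc_v(1_U(v)-x_v)\Big)\le\exp\Big(\sum_vc_v^2\Big)\qquad\text{for all }c\in[-\tfrac14,\tfrac14]^N.$$
\end{lemma}

\begin{proof}
Suppose a node $u$ has fractional load, and consider its component in the support of $f$. If another node there has fractional load, take a path from $u$ to it. Otherwise the component is not bipartite, since its two sides would have equal total loads. In that case take an odd closed walk from $u$, of length at most $2n$.

Add $\varepsilon$ and $-\varepsilon$ alternately along the path or walk. This changes one or two loads, all of them fractional. Choose $\varepsilon$ at random, with mean zero, from the two extreme values that keep $f$ a fractional matching. Each step removes a link from the support or makes a load integral for good. After $O(n^2)$ steps, $f$ is doubly stochastic on a set $U$ and zero elsewhere. Birkhoff's theorem then gives $\mu$. The loads form a martingale, so $\Pr[v\in U]=x_v$.

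Let $G(x)=\sum_v\big(c_vx_v+4c_v^2x_v(1-x_v)\big)$ on $[0,1]^N$. Along a direction $d$ with at most two non-zero coordinates, $G''=-8\sum_vc_v^2d_v^2$ and
$$(G')^2\le\Big(\sum_v2|c_vd_v|\Big)^2\le8\sum_vc_v^2d_v^2.$$
So $e^G$ is concave along every step, and $\E\,e^{G(1_U)}\le e^{G(x)}$. The claim follows from $4x_v(1-x_v)\le1$.
\end{proof}

For the rest of the section, fix a rational $\alpha\in(0,1/22]$, assume $n\ge32\alpha^{-2}$, and use the layering with
$$\eta=1-2\alpha,\qquad F=2m+7\alpha n.$$

\begin{definition}
A \emph{$K$-skeleton} consists of a set $S_0\supseteq N\setminus I_\infty$, a set $P\subseteq H$ of \emph{paired} hubs, an injection $\mu:P\to S_0\cap I$, and a flow $z\ge0$ on $H\times(S_0\cap I)$, such that:
\begin{enumerate}
\item[(S1)] $z\le Ky$, and every hub sends one unit.
\item[(S2)] A paired hub $h$ sends its unit to $\mu(h)$, which receives nothing else. Every node outside $\mu(P)$ receives at most $1-\alpha/2$.
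\item[(S3)] $w(I,C\cup I)\le K\,R(S_0)$.
\end{enumerate}
\end{definition}

By (S1) and (L2), flow only goes to nodes whose level is at least that of the sender. In particular, $\ell(\mu(h))\ge\ell(h)$.

\begin{lemma}\label{le:skeleton}
In expected polynomial time, one can compute
\begin{enumerate}
\item[\emph{(a)}] a $K$-skeleton with $|S_0|\le2m+13\alpha n$ and $K=O(\alpha^{-7}\log n)$, and
\item[\emph{(b)}] a $K$-skeleton with $|S_0|\le3m+22\alpha n$, $K=O(\alpha^{-8})$ and $P=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $\kappa\ge2\alpha^{-2}$, put $\beta=8n\exp(-\alpha^6\kappa/128)$. For (a), take $\kappa=O(\alpha^{-6}\log n)$ with $\beta<1$. For (b), take $\kappa=O(\alpha^{-7})$ with $\beta\le\alpha^2n/4$. The last inequality then holds in both cases. Set $K=2\kappa/\alpha$. Call a link \emph{heavy} if its $y$-value is at least $1/\kappa$, and \emph{light} otherwise.

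\emph{Preparation.} Obtain $\hat y$ from $y$ as follows. Multiply by $\eta$ on the links that avoid $H$. For each hub whose light links carry less than $\alpha$ in total, delete these links and rescale its heavy links to total $1$. Hubs still have load $1$. Other nodes have load at most $\eta/(1-\alpha)\le1-\alpha$. No load has grown by more than $\alpha$, and $\hat y(N,N)\ge y(N,N)-2\alpha n$.

Let $\hat y_L$ be the light part of $\hat y$, and let $x_v$ and $b_v$ be the heavy and light loads of $v$ under $\hat y$. Put $a_v=b_v$ for hubs, and $a_v=b_v+\alpha$ for other nodes. Then $x_v+a_v\le1$, with equality for hubs. Also, $a_v\ge\alpha$ unless $a_v=b_v=0$. Terms with $a_v=0$ are omitted below.

\emph{Rounding.} Apply Lemma~\ref{le:pipage} to the heavy part of $\hat y$, obtaining $U$ and $\mu$. Put each $v\notin U$ into a set $V$ independently, with probability $a_v/(1-x_v)$. Then $\Pr[v\in V]=a_v$, and $H\subseteq U\cup V$. For $|c_v|\le1/4$, Hoeffding's lemma conditionally on $U$, followed by Lemma~\ref{le:pipage}, gives
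$$\E\exp\Big(\sum_vc_v(1_V(v)-a_v)\Big)\le\exp\Big(2\sum_vc_v^2\Big).$$
Now take any coefficients $c_v\in[0,\gamma]$ with sum at most $\sigma$, and any $\tau\in(0,\sigma]$. Scaling them by $\pm\tau/(4\gamma\sigma)$ and using Markov's inequality shows that each of $\sum_{v\in U}c_v$ and $\sum_{v\in V}c_v$ deviates from its mean by more than $\tau$ with probability at most
\begin{equation}\label{eq:tail}
2\exp\big(-\tau^2/(8\gamma\sigma)\big).
\end{equation}

Call $u$ \emph{bad} if $\sum_{v\in V}\hat y_L(u,v)/a_v$ differs from its mean $b_u$ by more than $\alpha^2/4$. By \eqref{eq:tail} with $\gamma=1/(\kappa\alpha)$ and $\sigma=1/\alpha$, the expected number of bad nodes is at most $\beta/4$. We repeat the rounding until there are at most $\beta$ bad nodes and each of
$$|U\cap I_\infty|,\qquad|V\cap I_\infty|,\qquad|U|,\qquad\sum_{v\in V}b_v/a_v$$
is within $\alpha n$ of its mean. By \eqref{eq:tail} with $\gamma=1$ and $\sigma=n$, one trial fails with probability at most $1/4+8e^{-4}<1/2$.

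Let $S_0=(N\setminus I_\infty)\cup U\cup V$. By (L3),
$$|S_0|\le|N\setminus I_\infty|+y(I_\infty,N)+4\alpha n\le F+6\alpha n=2m+13\alpha n.$$

\emph{Property (S3).} On $V\times V$, put $\zeta_0(u,v)=\hat y_L(u,v)/(a_ua_v)$. Then $\zeta_0\le y/\alpha^2$, and all loads of $\zeta_0$ are at most $1/\alpha$. If $u\in V$ is not bad, its load is within $\alpha/4$ of $b_u/a_u$. This ratio equals $1$ for hubs, and is at most $1-\alpha$ for other nodes.

Define $\zeta$ on $V\times V$ by deleting from $\zeta_0$ the links at bad nodes and dividing by $1+\alpha/4$. On $U\times U$, let $\zeta$ be the average of the permutation matrix of $\mu$ and its transpose. Then $\zeta$ is a fractional matching on $S_0$, and $\zeta\le\kappa y$. Compared with the target loads $1$ on $U$ and $b_u/a_u$ on $V$, the total shortfall is at most
$$\alpha n/4+\beta+2\beta/\alpha+\alpha n/4\le2\alpha n.$$
Consequently,
$$\zeta(N,N)\ge\hat y(N,N)-4\alpha n\ge y(N,N)-6\alpha n,\qquad\qquad\zeta(H,I)\ge|H|-2\alpha n.$$
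If $w(I,C\cup I)\ne0$, then (L4) and Observation~\ref{ob:basic}(iii) give $R(S_0)\ge\lambda\alpha n/(2\kappa)$. By (L1), $w(I,C\cup I)\le\lambda n$. This proves (S3), for $S_0$ and for all its supersets.

\emph{Case (a).} No node is bad. Let $P=H\cap U$, and restrict $\mu$ to $P$. Its values lie in $I$, because $y$ joins hubs only to $I$. Put $z(h,\mu(h))=1$ for $h\in P$, and $z(h,v)=\zeta_0(h,v)/\zeta_0(h,N)$ for $h\in H\cap V$. Then $z\le\kappa y$. A node of $V\cap I$ receives at most $(1-3\alpha/4)/(1-\alpha/4)\le1-\alpha/2$. So (S1) and (S2) hold.

\emph{Case (b).} Consider flows from $H$ to $I$ with capacity $1$ at each hub, $\kappa y$ on the links, and $1-\alpha$ at each node of $I$. Both $(1-\alpha)\zeta$ and $y$ give such flows, of values at least $|H|-3\alpha n$ and exactly $|H|$. Augment the first one along augmenting paths to a flow $z'$ of value $|H|$. This lowers the inflow of no node of $I$, so $z'(H,I\setminus S_0)\le3\alpha n$.

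For $v\in I\setminus S_0$, let $e_v=z'(H,v)+\alpha\le1$. Minimize $\sum_v\xi_v$ over $\xi\in[0,1]^{I\setminus S_0}$, subject to
$$\sum_v\xi_v\,z'(h,v)/e_v=z'(h,I\setminus S_0)\qquad(h\in H).$$
The vector $e$ is feasible, so an optimal vertex has at most $4\alpha n+|H|$ non-zero coordinates. Put $z(h,v)=\xi_vz'(h,v)/e_v$ for $v\in I\setminus S_0$, and $z=z'$ elsewhere. Then add the support of $\xi$ to $S_0$. Every hub sends one unit, $z\le\kappa y/\alpha$, and every node receives at most $1-\alpha$. By (L3), $(1+\eta)|H|\le F$, so $|H|\le m+5\alpha n$. The size bound follows.
\end{proof}

Fix a $K$-skeleton and a set $S\supseteq S_0$, with $M,\rho,A,B,j$ as before. Let
$$J=\{h\in B\cap P:\mu(h)\in A\}$$
be the set of surviving hubs whose partner was removed. For $0\le i\le j$, define
$$s_i=|B_{\ge i}\setminus J|,\qquad D_i=A_{\ge i}\setminus\mu(J_{\ge i}),\qquad\text{and let}\qquad\Lambda=\sum_{i=0}^j\lambda_is_i.$$

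\begin{lemma}\label{le:count}
We have $|D_i|<s_i$ for $0\le i\le j$, and $\Lambda\le4K\rho/\alpha$.
\end{lemma}

\begin{proof}
Since $\mu(J_{\ge i})\subseteq A_{\ge i}$, the first claim follows by subtracting $|J_{\ge i}|$ from both sides of the inequality in \eqref{eq:prefix}.

The hubs of $B_{\ge i}\setminus J$ send $s_i$ units under $z$. The paired ones send nothing to $A$. The others reach $A$ only at nodes of $D_i\setminus\mu(P)$, and each of these receives at most $1-\alpha/2$. So at least $\alpha s_i/2$ units leave $B_{\ge i}$ on surviving links. Multiply by $\lambda_i$ and sum over $i$. A surviving link $(h,v)$ contributes at most $2\lambda_{\ell(h)}z(h,v)\le2Kw(h,v)$. Hence $\alpha\Lambda/2\le2K\rho$.
\end{proof}

\begin{theorem}\label{th:const}
Fix $\delta\in(0,1)$. On instances with $(1-\delta)\nu\ge k+2$, a randomized algorithm with expected polynomial running time always achieves factor $O(\delta^{-9})$.
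\end{theorem}

\begin{proof}
We may take $\delta$ rational. Let $\alpha=\delta/22$. Instances with $n<32\alpha^{-2}$ are solved by exhaustive search. Otherwise, let $S=S_0$ be given by Lemma~\ref{le:skeleton}(b). Then $J=\emptyset$, so $\lambda(B_{\le j})\le\Lambda$. A downward link from $B_{\le j}$ to $I\setminus A_{\le j}$ ends at a node of level at most $j$. That node lies in $S\setminus A$, so the link survives. By \eqref{eq:exchange2}, (S3) and Lemma~\ref{le:count},
$$R(N)\le(2+K+8K/\alpha)\rho=O(\alpha^{-9})\,R(S).$$
Since $|S|\le3m+\delta n\le n-(k-1)(m+1)$, Observation~\ref{ob:basic} completes the proof.
\end{proof}

With only about $2m$ nodes, most hubs may have to be paired. The attacker can then remove $\mu(h)$ instead of $h$ at no extra cost, and Lemma~\ref{le:count} says nothing about the hubs in $J$. We control them by adding a small random sample to $S_0$. There are too many attacks for a direct union bound. The proof therefore assigns to each attack a flow whose part at level $i$ is determined by fewer than $2s_i$ nodes, and takes the union bound over these flows.

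\begin{theorem}\label{th:main}
Fix $\delta\in(0,1)$. For all $n$ above a constant depending on $\delta$, a randomized algorithm with expected polynomial running time finds a set $S$ with $|S|\le2m+\delta n$ such that, with probability at least $1-4n^{-3}$,
$$R(N)\le O(\delta^{-10}\log^2n)\,R(S).$$
Consequently, on all instances with $(1-\delta)\nu\ge k+1$, factor $O(\delta^{-10}\log^2n)$ is achievable in expected polynomial time with that probability.
\end{theorem}

\begin{proof}
The second statement follows from the first by Observation~\ref{ob:basic}, with exhaustive search for small $n$. For the first, take $\delta$ rational, let $\alpha=\delta/22$, and fix a skeleton from Lemma~\ref{le:skeleton}(a). Let $T$ contain each node of $I$ independently with probability $\alpha$, and resample while $|T|>2\alpha n$. The output is $S=S_0\cup T$, which has at most $2m+15\alpha n$ nodes.

Steps 1 and 2 define objects that depend on the skeleton, but not on $T$ or on the attack.

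\emph{Step 1: canonical flows.} For $Z\subseteq H$ and $Y\subseteq I$, define a network on $H\cup(I\setminus Y)$ as follows.
\begin{itemize}
\item Each downward link gives an arc $h\to v$ of capacity $w(h,v)$.
\item Each $h\in P$ with $\mu(h)\notin Y$ gives an arc $\mu(h)\to h$ of infinite capacity.
\item The nodes of $Z$ have unlimited supply, and each $h\in P$ may absorb up to $\lambda_{\ell(h)}$.
\end{itemize}
Fix an order of $P$ by non-increasing level. Open the absorbing nodes in this order, augmenting to a maximum flow each time. Augmentation never lowers an absorbed amount, so the final flow maximizes the absorption of every prefix of the order simultaneously \cite{Meg74}. Let $g(h)$ be the amount absorbed at $h$. It is the difference between the maximum flow values of two consecutive prefixes.

No arc increases the level. So the maximum flow into a subset of $P_{\ge i}$ depends only on the part of the network at levels at least $i$. Writing $P_i$ for the paired hubs of level $i$, we conclude that \emph{the restriction of $g$ to $P_i$ is determined by the set $Z_{\ge i}\cup Y_{\ge i}$}.

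\emph{Step 2: random walks.} Start one walk from each $h\in P$. From its current hub $h'$, the walk moves to $v\in I$ with probability $y(h',v)$. If $v=\mu(h'')$ for a paired hub $h''$ with $\ell(h'')\ge\ell(h)$, it continues from $h''$. Otherwise it stops at $v$. By (L2), it only visits nodes of level at least $\ell(h)$.

Loads in $I$ are at most $\eta$. By induction, the expected number of walks at a given hub after $t$ steps is therefore at most $\eta^t$. So all walks stop almost surely. Since $\sum_t\eta^t\le1/\alpha$, all walks together have, in expectation,
\begin{equation}\label{eq:congestion}
\text{at most }y(h',v)/\alpha\text{ moves from }h'\text{ to }v,\qquad\text{and at most }1/\alpha\text{ visits to each }v\in I.
\end{equation}
Let $q_h$ be the distribution of the end node of the walk from $h$.

\emph{Step 3: the sample.} Fix a level $i$ and a set $Z_{\ge i}\cup Y_{\ge i}$ of size $r$. The numbers $c_v=\sum_{h\in P_i}g(h)q_h(v)$ have sum $g(P_i)$. By \eqref{eq:congestion}, they lie in $[0,\gamma]$ with $\gamma=\lambda_i/\alpha$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the sample $T$ before any resampling satisfies
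$$\E\exp\Big(-\sum_{v\in T}c_v/\gamma\Big)\le\exp\big(-\alpha\,g(P_i)/(2\gamma)\big).$$
By Markov's inequality, except with probability $n^{-2(r+2)}$,
\begin{equation}\label{eq:sample}
\sum_{h\in P_i}g(h)\,q_h(T)\ \ge\ \frac\alpha2\,g(P_i)-\frac{2(r+2)\lambda_i\ln n}{\alpha}.
\end{equation}
There are at most $n$ non-empty sets $P_i$, and at most $n^r$ sets of size $r$. So \eqref{eq:sample} holds for all $i$, $Z$ and $Y$, except with probability $2n^{-3}$. Conditioning on $|T|\le2\alpha n$ at most doubles this probability. We assume from now on that \eqref{eq:sample} always holds.

\emph{Step 4: the flow of an attack.} Take an optimal attack on $S$, with the notation of Lemma~\ref{le:count}. Let
$$J^\circ=\{h\in J:\ell(\mu(h))\le j\}\subseteq B_{\le j},\qquad Y=A_{\le j}\setminus\mu(J).$$
Thus $A_{\le j}$ is the disjoint union of $Y$ and $\mu(J^\circ)$. Let $Z$ consist of $B_{\le j}\setminus J$, together with any $\min(|J_{\le j}\setminus J^\circ|,\ |B_{>j}\setminus J|)$ hubs of $J_{\le j}\setminus J^\circ$. Then $|Z|=\min(|B_{\le j}\setminus J^\circ|,\ |B\setminus J|)$. We have
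$$|B_{\le j}\setminus J^\circ|-|Y|=|B_{\le j}|-|A_{\le j}|\qquad\text{and}\qquad|B\setminus J|-|Y|\ge|B\setminus J|-|A\setminus\mu(J)|=|B|-|A|.$$
So \eqref{eq:prefix} shows that $(Z,Y)$ is admissible. For $0\le i\le j$, we also have $|Z_{\ge i}|\le s_i$ and $Y_{\ge i}\subseteq D_i$. Hence
\begin{equation}\label{eq:small}
|Z_{\ge i}\cup Y_{\ge i}|+2\le3s_i,\qquad\qquad\lambda(Z)\le\Lambda.
\end{equation}

We now use the network and the absorption $g$ of this pair $(Z,Y)$. For a node set $Q$, let $\capa(Q)$ be the total capacity of the arcs leaving $Q$. Put
$$E=Z\cup J^\circ\cup\mu(J^\circ).$$
No infinite arc leaves $E$. Any other arc leaving $E$ is a downward link from $B_{\le j}$ to $I\setminus A_{\le j}$, and such a link survives. Thus $\capa(E)\le\rho$.

\emph{Step 5: the new attack.} By max-flow min-cut, some set $Q\supseteq Z$ satisfies
$$\capa(Q)+\lambda(Q\cap P)=g(P).$$
Let $B'=Z\cup(J^\circ\cap Q)$ and $A'=Y\cup(\mu(J^\circ)\cap Q)$. Since $\capa(Q)$ is finite, $\mu(h)\in Q$ implies $h\in Q$. So $|B'|-|A'|\ge|Z|-|Y|$, and $(B',A')$ is admissible.

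Every downward link from $B'$ to $I\setminus A'$ is an arc leaving $E\cap Q$, hence an arc leaving $E$ or $Q$. So $w^\downarrow(B',I\setminus A')\le\rho+\capa(Q)$. Also, $\lambda(B')\le\Lambda+\lambda(Q\cap P)$. By \eqref{eq:exchange2} and (S3),
\begin{equation}\label{eq:final}
R(N)\le(2+K)\rho+2\Lambda+2g(P).
\end{equation}

\emph{Step 6: the flow is small.} Give mass $g(h)$ to the walk from $h$. We bound the expected mass $\sum_{h\in P}g(h)q_h(T)$ that ends in $T$. The hubs outside $E$ absorb at most $\capa(E)\le\rho$ in total. The hubs in $Z$ absorb at most $\lambda(Z)\le\Lambda$.

The remaining walks start in $J^\circ$. Consider one that starts at level $i$ and ends in $T$. All its peripheral nodes are in $\mu(P)\cup T\subseteq S$. It cannot stop in $\mu(J_{\ge i})$, so it has a first peripheral node $v$ outside $\mu(J_{\ge i})$. The hub $h'$ just before $v$ belongs to $J\subseteq B$. There are two cases.
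\begin{itemize}
\item If $v\in A$, then $v\in D_i$. By \eqref{eq:congestion}, such walks have expected mass at most $\sum_{i=0}^j\lambda_i|D_i|/\alpha\le\Lambda/\alpha$.
\item If $v\notin A$, then the link $(h',v)$ survives. Every walk that visits $h'$ has mass at most $\lambda_{\ell(h')}$. By \eqref{eq:congestion} and (L2), the expected mass moving from $h'$ to $v$ is at most $w(h',v)/\alpha$. So such walks have expected mass at most $\rho/\alpha$.
\end{itemize}
The absorption $g$ vanishes above level $j$, because $Z$ has no node there. Sum \eqref{eq:sample} over $i\le j$, and use \eqref{eq:small}:
$$\frac\alpha2\,g(P)\le(\rho+\Lambda)\Big(1+\frac1\alpha\Big)+\frac{6\Lambda\ln n}{\alpha}.$$
By Lemma~\ref{le:count}, $g(P)=O(K\alpha^{-3}\log n)\,\rho=O(\alpha^{-10}\log^2n)\,\rho$. Substituting in \eqref{eq:final} completes the proof.
\end{proof}

\section{Inapproximability of \textsc{Max-Min-$k$-Partition}}

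We now show that $k+1$ cannot be lowered in Theorem~\ref{th:main}. When $\nu<k+1$, no coalition of a feasible partition can hold $2(m+1)$ nodes. The reduction uses long paths to turn this lack of space into a choice of truth values.

\begin{theorem}\label{th:hard}
Fix an integer $k\ge2$ and reals $k\le a<b\le k+1$. Deciding whether $\OPT>0$ is $\Sigma_2^P$-complete on instances with $w\in\{0,1\}$ and $a<\nu<b$. Hence, unless the polynomial hierarchy collapses, no polynomial-time algorithm achieves a finite factor on these instances, even with bounded-error randomization and an NP oracle.
\end{theorem}

\begin{proof}
Membership in $\Sigma_2^P$ is immediate from the definition. For hardness, let $\phi(X,Y)$ be a 3CNF formula with $X=\{x_1,\dots,x_r\}$ and $r\ge1$. It is $\Sigma_2^P$-complete to decide whether some assignment $\tau$ of $X$ makes $\phi(\tau,\cdot)$ unsatisfiable \cite{Sto76,Wra76}.

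The base graph $G_0$ consists of the following disjoint cliques:
\begin{itemize}
\item a single node $o$;
\item a clique $\{u_0,u_1,\dots,u_r,u_*\}$;
\item a clique $\{\mathrm{on}_x,\mathrm{off}_x\}$ for each of the $2r$ literals $x$ over $X$;
\item for each clause, a clique with one node per literal occurrence and one \emph{skip} node.
\end{itemize}
It has four further kinds of links. Node $u_0$ is linked to all skip nodes. For $1\le i\le r$, node $u_i$ is linked to $\mathrm{off}_{x_i}$ and $\mathrm{off}_{\neg x_i}$. Each occurrence of an $X$-literal $x$ is linked to $\mathrm{off}_x$. Occurrences of complementary $Y$-literals are linked to each other.

Let $G_0$ have $n_0$ nodes, and let $q$ be the number of listed cliques. The \emph{ports} are $u_*$ and the nodes $\mathrm{on}_x$. A \emph{selection} is an independent set of $G_0$ with one node in each listed clique. Three facts hold.
\begin{enumerate}
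\item[(F1)] Some selection has $u_*$ as its only port: take $o$, $u_*$, and all off and skip nodes.
\item[(F2)] For each $i$, some selection has $\mathrm{on}_{x_i}$ and $\mathrm{on}_{\neg x_i}$ as its only ports: take these two, $o$, $u_i$, the other off nodes, and all skip nodes.
\item[(F3)] The formula $\phi(\tau,\cdot)$ is satisfiable if and only if some selection uses only ports $\mathrm{on}_x$ with $x$ true under $\tau$.
\end{enumerate}
For (F3), such a selection can contain neither $u_*$ nor any $u_i$ with $i\ge1$, so it contains $u_0$. It therefore picks a literal in every clause. The picked $X$-literals are true, and the picked $Y$-literals are consistent. Conversely, given a satisfying assignment, take $o$, $u_0$, one true literal per clause, $\mathrm{on}_x$ for true $x$, and $\mathrm{off}_x$ for false $x$.

Form $G$ by joining $o$ to each port $p$ with a new path $o,v_1,\dots,v_{2L_p},p$. Here $L_p=L\ge n_0$ for the ports $\mathrm{on}_x$, and $L_p=L_*\ge1$ for $u_*$. Number the links of each path $0,1,\dots,2L_p$, starting at $o$. Set
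$$m=n_0-q+2rL+L_*,\qquad s=n_0+2rL+2L_*,\qquad n=s+(k-1)(m+1).$$
The graph $G$ has $s+2rL\le n$ nodes. Give its links weight $1$, and add isolated nodes to reach $n$. Then
$$\nu=k+\frac{L_*+q-1}{L_*+2rL+n_0-q+1}.$$
Fix a fraction $c/d\in(a-k,b-k)$, and take $L=(d-c)t$ and $L_*=2rct$. If $t$ is a large enough constant multiple of $n_0$, then $a<\nu<b$.

For a partition $\pi$, let $G_\pi$ be $G$ without the links that $\pi$ cuts. Suppose all coalitions have at least $m+1$ nodes. Then $W_{-m}(\pi)=0$ if and only if $G_\pi$ has an independent set of size
$$s+2rL-m=q+\sum_pL_p.$$
Call such a set \emph{large}.

(yes$\Rightarrow$yes) Let $\phi(\tau,\cdot)$ be unsatisfiable. The first coalition consists of $G_0$, the path to $u_*$, and the paths to $\mathrm{on}_x$ for the $r$ false literals $x$. It has $s\ge m+1$ nodes. Put the other $2rL$ path nodes in the second coalition. Use the isolated nodes to bring every coalition but the first to size $m+1$.

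An independent set of $G_\pi$ has at most one node per clique, and at most $L_p$ inner nodes on the path to $p$. A large one attains all these bounds, so it contains a selection, and in particular $o$. On an uncut path, an independent set containing both ends has at most $L_p-1$ inner nodes. So the selection only uses ports $\mathrm{on}_x$ with $x$ true, contrary to (F3). Thus $W_{-m}(\pi)>0$.

(yes$\Leftarrow$yes) Let $W_{-m}(\pi)>0$. Then every coalition has between $m+1$ and $s$ nodes, and $G_\pi$ has no large independent set.

Suppose an odd-numbered link is cut on the path to $p$. Removing this link splits the inner nodes into two paths of odd order, which contain $L_p+1$ independent nodes. By (F1) or (F2), some selection avoids $p$. Remove $o$ from it, add these $L_p+1$ nodes, and add $v_1,v_3,\dots$ on every other path. The result is a large independent set, which is impossible. So only even-numbered path links are cut.

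If link $2i$ is cut on the path to $p$, then the $L_p$ nodes
$$v_2,v_4,\dots,v_{2i},\qquad v_{2i+1},v_{2i+3},\dots,v_{2L_p-1}$$
can be added to any selection. On a path whose port is not in the selection, $v_2,v_4,\dots,v_{2L_p}$ can be added. As there is no large independent set, every selection must contain a port whose path is uncut.

By (F1) and (F2), the path to $u_*$ is uncut, and so is at least one of the two paths of each variable. All uncut paths lie in the coalition of $o$, which has at most $s$ nodes. Since $2L>n_0$, exactly one path per variable is uncut. Let $\tau$ make true the literals whose paths are cut. By (F3), $\phi(\tau,\cdot)$ is unsatisfiable.

Finally, an algorithm with a finite factor returns a partition of positive value whenever $\OPT>0$, and one NP query checks this. That would give $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The hierarchy would then collapse, by the relativized Karp--Lipton theorem \cite{KL80}.
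\end{proof}

\section{Related Work}

Ismaili \cite{Ism19} proved that \textsc{Max-Min-$k$-Partition} is $\Sigma_2^P$-complete, for $k=2$ with signed weights and for $k=3$ with non-negative weights. Ismaili, Hazon, Watanabe, Yokoo and Kraus \cite{IHWYK19} proposed an iterated best-response algorithm that bounds its absolute error at run time, and tested it experimentally. We know of no earlier polynomial-time algorithm with a multiplicative guarantee when $m$ is part of the input. For $m=0$ the problem is minimum $k$-cut, which is polynomial for fixed $k$ \cite{GH94}. For minimum $k$-cut with fixed lower bounds on the part sizes, see \cite{BCX20}.

The zero-versus-positive version of the first statement of Theorem~\ref{th:main} is classical. A graph with no vertex cover of size $m$ has an induced subgraph on at most $2m+2$ nodes with the same property \cite{EG61}, and the decomposition of Nemhauser and Trotter \cite{NT75} finds one. Theorem~\ref{th:main} also preserves, approximately, \emph{how much} weight every attack must leave. Approximate kernels for partial vertex cover \cite{LPRS17,Man18} preserve the covered weight instead, which gives no multiplicative bound on the uncovered weight. Maximization against worst-case removals has been studied for submodular objectives \cite{BMSC17}, whereas $W$ is supermodular.

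Several of our tools are adapted from earlier work. The partition into $C$, $H$ and $I$ is a capacitated form of the Nemhauser--Trotter and crown decompositions \cite{NT75,CFJ04}; see also Hochbaum's treatment of vertex cover with penalties \cite{Hoc02}. The levels and the canonical flows follow Megiddo's lexicographically optimal flows \cite{Meg74}. Lemma~\ref{le:pipage} applies the methods of \cite{AS04,GKPS06,HO14}. Balancing the number of certificates against their weight, as in Step~3, is the pattern of Karger's cut sampling \cite{Kar99}. The hardness proof uses the standard encoding of satisfiability by independent sets, as \cite{Ism19} does, together with Poljak's double subdivision of edges \cite{Pol74}.

\end{document}
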